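# A SHARP BOUND ON THE ASYMPTOTIC PREDICTIVE GAIN OVER JEFFREYS' PRIOR IN BOUNDED EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

We ask how far the asymptotic predictive loss of Sweeting, Datta and Ghosh can be pushed below its value under Jeffreys' prior. In a $p$-parameter natural exponential family with bounded support, the minimax loss over smooth priors is at least $-2p(p+1)$, with equality only for the multinomial family. The bound extends to arbitrary predictive densities, with Jeffreys' prior truncated unless a moment condition holds. It is reversed in mixture families, and it fails for $p\ge2$ without bounded support. We also construct bounded families in which every smooth proper prior has asymptotic predictive information at least $2p^2-O(p^{7/4})$.

**1. Introduction.** Jeffreys' prior can often be improved upon for prediction under relative entropy loss. Sweeting, Datta and Ghosh [13] measure the improvement by an asymptotic predictive loss $L(\theta,\pi)$, which vanishes at Jeffreys' prior; see also Hartigan [6]. They find a prior with constant loss $-(p-1)^2/2$ in normal regression with $p$ parameters. They also observe that the beta $(\frac32,\frac32)$ prior has constant loss $-4$ in the Bernoulli model, although this limit is not uniform near the boundary. Komaki [8] expresses the loss through the Laplacian of the Fisher metric, and Oda and Komaki [12] obtain constant improvements in Wishart models. Aslan [2] shows that no constant improvement exists in location models. The connection between second-order minimaxity and principal eigenvalues goes back to Levit [9].

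These results treat one model or one geometry at a time. In the present paper we seek a limit to the improvement that depends on the dimension alone. The sectional curvature of exponential families admits no universal bound [4], so eigenvalue comparison theorems do not supply one, and we know of no earlier bound of this kind. We show that, among exponential families with bounded support, the largest constant by which $L$ can be lowered everywhere is $2p(p+1)$, and that only the multinomial attains it. The Bernoulli example in [13] is therefore the first member of a sequence of extremal cases. In geometric terms, the bottom of the Dirichlet spectrum of the Fisher metric is at most $p(p+1)/2$ in every bounded exponential family. We show that it is at least $p(p+1)/2$ in every mixture family.

Section 2 contains the definitions. In Section 3 we compute the loss of powers of the information determinant and deal with mixture families. The main theorem is proved in Section 4, together with a refinement for regression models and, when $p\le11$, an analogue for the regret itself. Section 5 extends the lower bound to arbitrary predictive densities. In Section 6 we construct families in which every smooth proper prior carries large predictive information. Open questions are collected in Section 7.

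The two forms of sharpness obtained here should be distinguished. The multinomial attains the bound exactly, but its gain is uniform only on compact sets, and its Jeffreys prior is proper and has zero predictive information. The families of Section 6 show that the leading term $2p^2$ remains correct when priors reaching the boundary are admitted. That result concerns the asymptotic information functional, and we do not claim a finite sample gain that is uniform over the whole parameter space.

**2. Predictive loss and predictive gain.** Let $X=(X_1,\dots,X_n)$ and $Y=(X_{n+1},\dots,X_{n+m})$ consist of independent observations with density $f(x|\theta)$, where $\theta$ ranges over an open set $\Theta\subset\mathbb R^p$. Let $i=(i_{rs})$ be the information per observation, with inverse $(i^{rs})$ and determinant $|i|$. Jeffreys' prior is $\pi^J=|i|^{1/2}$. We use the summation convention and write $D_r=\partial/\partial\theta^r$ and $|\nabla u|^2=i^{rs}D_ru\,D_su$. For other arrays, $|\cdot|$ is the Euclidean norm.

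The regret of a predictive density $q$ is $d_{Y|X}(\theta,q)=E^\theta\log\{p(Y|\theta)/q(Y|X)\}$. We write $d_{Y|X}(\theta,\pi)$ when $q$ is the posterior predictive density under $\pi$. Put $c_n=2n(n+m)/m$. Under the regularity conditions in Sections 4 and 5 of [13],

$$(2.1)\qquad d_{Y|X}(\theta,\pi)=\frac p2\log\Big(1+\frac mn\Big)+\frac{D(\theta,\pi)+o(1)}{c_n}$$

uniformly on compact sets. Here $D(\theta,\pi)=A(\theta,\pi)+M(\theta)$, the function $M$ is free of $\pi$, and

$$(2.2)\qquad A(\theta,\pi)=|\nabla\log\pi|^2+2D_s(i^{rs}D_r\log\pi).$$

The *predictive loss* is $L(\theta,\pi)=A(\theta,\pi)-A(\theta,\pi^J)$. We take this as its definition on the class $\mathcal C$ of all positive $C^2$ densities, proper or not. The *predictive gain* of the model is

$$G=-\inf_{\pi\in\mathcal C}\ \sup_{\theta\in\Theta}L(\theta,\pi).$$

By a *smooth proper prior* we mean a probability density $\tau=u^2\pi^J$ with $u\in C^1(\Theta)$. Its (asymptotic) *predictive information* is

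$$(2.3)\qquad \zeta(\tau)=4\int|\nabla u|^2\pi^J\,d\theta,$$

which is formula (5.15) of [13]. The infimum of (2.3) over compactly supported $\tau$ is $4\lambda$, where $\lambda$ is the bottom of the Dirichlet spectrum of the Fisher metric.

LEMMA 2.1. *Let $\pi,\pi'\in\mathcal C$ and let $\chi\in C^1$ have compact support. Then*

$$(2.4)\qquad \int\{L(\theta,\pi)-L(\theta,\pi')\}\chi^2\pi'\,d\theta\ \ge\ -4\int|\nabla\chi|^2\pi'\,d\theta.$$

*If $\tau=\chi^2\pi'$ is a probability density, then*

$$(2.5)\qquad \zeta(\tau)=-\int L(\theta,\pi')\tau\,d\theta+4\int|\nabla\chi|^2\pi'\,d\theta.$$

PROOF. With $\phi=\log(\pi/\pi')$, the difference of losses is $|\nabla\phi|^2+2D_s(\pi'i^{rs}D_r\phi)/\pi'$. Integration by parts turns the left-hand side of (2.4) into

$$\int|\chi\nabla\phi-2\nabla\chi|^2\pi'\,d\theta-4\int|\nabla\chi|^2\pi'\,d\theta.$$

The first integral is nonnegative, and it equals $\zeta(\tau)$ when $\pi=\pi^J$. $\square$

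Taking $\pi'=\pi^J$ in (2.4) shows that $G\le4\lambda$.

**3. Loss under powers of the information determinant.** The priors $\pi_a=|i|^{1+a}$ used below belong to the $\alpha$-parallel class [14]. Jeffreys' prior corresponds to $a=-\frac12$. Put

$$F=\log|i|,\qquad S=-i^{rs}D_rD_sF.$$

Since $L$, $S$ and $|\nabla F|$ are invariant under linear changes of parameter, we may compute at a given point as if $i$ were the identity there.

LEMMA 3.1. *Suppose that $D_ti_{rs}$ is symmetric in $r,s,t$. Then $D_s(|i|i^{rs})=0$ and*

$$(3.1)\qquad \begin{aligned}A(\theta,\pi_a)&=(a^2-1)|\nabla F|^2-2(1+a)S,\\ L(\theta,\pi_a)&=(a^2-\tfrac14)|\nabla F|^2-(1+2a)S.\end{aligned}$$

PROOF. Where $i$ is the identity, $D_si^{rs}=-D_si_{rs}=-D_ri_{ss}=-D_rF$. This proves the first assertion, and substitution in (2.2) gives (3.1). $\square$

Let $Z$ be the score of one observation, standardized to have identity covariance. Define

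$$T_{rst}=E(Z_rZ_sZ_t),\qquad V_r=T_{rss},\qquad W_{rs}=Z_rZ_s-\delta_{rs}-T_{rst}Z_t.$$

Thus $W_{rs}$ is the residual from the regression of $Z_rZ_s$ on $1$ and $Z$, and

$$(3.2)\qquad \begin{aligned}\gamma_1&=E|W|^2=E|Z|^4-p-|T|^2,\\ \gamma_2&=E(\operatorname{tr}W)^2=E|Z|^4-p^2-|V|^2.\end{aligned}$$

The inequalities $\gamma_1,\gamma_2\ge0$ are multivariate forms of Pearson's inequality between skewness and kurtosis; compare [11].

For bounded $Z$, we have $\gamma_1=0$ if and only if $Z$ takes exactly $p+1$ values. Indeed, $\gamma_1=0$ says that the $(p+1)$-dimensional space of affine functions of $Z$ is closed under multiplication, and such an algebra is spanned by the indicators of a partition. The converse is immediate.

A *mixture family* has positive densities $f(x|\theta)=f_0(x)+\theta^rf_r(x)$ for $\theta$ in an open convex set, with $f_1,\dots,f_p$ linearly independent.

THEOREM 3.1. *In a mixture family, the prior $|i|^{-1/2}$ has loss*

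$$L(\theta,|i|^{-1/2})=-2p(p+1)-2\gamma_1(\theta)-2\gamma_2(\theta).$$

*In particular, $4\lambda\ge G\ge2p(p+1)$.*

PROOF. Positivity of the densities near $\theta$ bounds the scores $f_r/f$, locally uniformly in $\theta$. We may therefore differentiate $i_{rs}=\int f_rf_s/f$ under the integral. Where $i$ is the identity, this gives

$$D_ti_{rs}=-T_{rst},\qquad D_tD_ui_{rs}=2E(Z_rZ_sZ_tZ_u).$$

Hence $|\nabla F|^2=|V|^2$ and $S=|T|^2-2E|Z|^4$. By (3.1) with $a=-\frac32$, the loss is $2|V|^2+2S$. Now apply (3.2). $\square$

A *bounded exponential family* has densities $\exp\{\theta\cdot x-\psi(\theta)\}$, $\theta\in\mathbb R^p$, with respect to a finite measure $\nu$ on $\mathbb R^p$ whose support is bounded and lies in no hyperplane. Its mean is $\eta=D\psi$, and $i=D^2\psi$. We call the family *multinomial* if the support has exactly $p+1$ points.

We call it *$k$-decomposable* if one observation is distributed as a finite sum of independent bounded vectors, each confined to an affine subspace of dimension at most $k$. Exponential tilting preserves this property, so it does not depend on $\theta$. Every bounded family is $p$-decomposable.

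LEMMA 3.2. *In a bounded exponential family, $|\nabla F|^2=|V|^2$ and*

$$(3.3)\qquad S=p(p+1)-\gamma_1.$$

*If the family is $k$-decomposable, then $S\le(k+1)p$. Equality at one point holds if and only if the family is affinely equivalent to a product of $p/k$ multinomial families with $k+1$ cells each. Equality then holds at every point.*

PROOF. Derivatives of $\psi$ are cumulants. Where $i$ is the identity, it follows that $D_rF=V_r$ and $S=|T|^2-\kappa$, where $\kappa=\kappa_{rrss}$ is the contracted fourth cumulant of $Z$.

Write $Z=\sum_jZ^{(j)}$, with independent centered terms whose covariances $H_j$ have rank at most $k$. Put $Q_{rs}=\sum_jZ^{(j)}_rZ^{(j)}_s-\delta_{rs}$. Independence gives $E(Q_{rs}Z_t)=T_{rst}$ and

$$E|Q|^2=\sum_j\{E|Z^{(j)}|^4-|H_j|^2\},\qquad \kappa=\sum_j\{E|Z^{(j)}|^4-(\operatorname{tr}H_j)^2-2|H_j|^2\}.$$

The residual $\widetilde W_{rs}=Q_{rs}-T_{rst}Z_t$ satisfies $E|\widetilde W|^2=E|Q|^2-|T|^2$. Therefore

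$$(3.4)\qquad S=\sum_j\{(\operatorname{tr}H_j)^2+|H_j|^2\}-E|\widetilde W|^2.$$

With a single term this is (3.3). In general $\sum_jH_j=I$, so that

$$(\operatorname{tr}H_j)^2\le k|H_j|^2,\qquad |H_j|^2\le\operatorname{tr}H_j,$$

and $S\le(k+1)p$ follows.

Equality forces every nonzero $H_j$ to be a projection of rank $k$, and forces $\widetilde W=0$. Projections that sum to the identity have orthogonal ranges. Hence $\widetilde W$ is block diagonal, and its blocks are the residual matrices of the separate $Z^{(j)}$. They vanish exactly when each nonzero $Z^{(j)}$ takes $k+1$ values. The converse follows from (3.4). $\square$

The pointwise inequality $S\le p(p+1)$ is also a consequence of the fact, due to Kokonendji and Seshadri [7], that $F+(p+1)\psi$ is a cumulant function. In toric geometry $S$ is, up to normalization, Abreu's scalar curvature [1].

**4. The extremal property of the multinomial.** By (3.1), the term $|\nabla F|^2$ disappears from the loss for just two exponents. One gives Jeffreys' prior. The other gives $|i|^{3/2}$, whose loss is $-2S$. In the mean parameterization this second prior is the reciprocal of Jeffreys' density, as in Theorem 3.1.

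THEOREM 4.1. *In a bounded exponential family, $|i|^{3/2}$ can be normalized to a probability density $\tau_*$, and*

$$(4.1)\qquad G\le4\lambda\le2\int S\tau_*\,d\theta=2p(p+1)-2\int\gamma_1\tau_*\,d\theta.$$

(a) *We have $G\le2p(p+1)$ and $\lambda\le p(p+1)/2$. In each case equality holds if and only if the family is multinomial.*

(b) *If the family is $k$-decomposable, then $G\le2(k+1)p$. Equality holds if and only if it is affinely equivalent to a product of $p/k$ multinomial families with $k+1$ cells each.*

To prove the theorem we must approximate $\tau_*$ by compactly supported priors, with no assumption on the behavior of $\nu$ near the boundary of its convex support. The next lemma does this.

LEMMA 4.1. *In a bounded exponential family, $\pi_a$ is integrable for every $a\ge0$. There are smooth compactly supported functions $0\le\chi_l\uparrow1$ such that $\int|\nabla\chi_l|^2\pi_a\,d\theta\to0$ for every $a\ge0$.*

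PROOF. The determinant $|i|$ is bounded, so it suffices to take $a=0$. The map $\eta$ is one-to-one, with Jacobian $|i|$ and bounded image. Hence $v=\int|i|\,d\theta<\infty$.

Translate and rescale $\nu$ so that $\eta(0)=0$ and $\psi(0)=0$. Then $\psi$ is nonnegative and has compact sublevel sets. Fix a smooth nonincreasing function $g$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put $\chi_l=g(\psi/l)$ and $h(s)=\int_s^\infty g'(t)^2dt$. Since $D_s(|i|i^{rs})=0$, integration by parts gives

$$p\int h(\psi/l)|i|\,d\theta=\int h(\psi/l)|i|\,i^{rs}D_rD_s\psi\,d\theta=l\int|\nabla\chi_l|^2|i|\,d\theta.$$

The left-hand side is at most $ph(0)v$, which proves the lemma. $\square$

PROOF OF THEOREM 4.1. Let $\tau_l$ be the probability density proportional to $\chi_l^2\tau_*$. Recall that $L(\theta,\tau_*)=-2S$ and that $S$ is bounded above. By (2.5), Lemma 4.1 and monotone convergence,

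$$(4.2)\qquad \zeta(\tau_l)\to2\int S\tau_*\,d\theta.$$

The limit is finite because $\zeta\ge0$. With (3.3), this proves (4.1).

Lemma 3.2 now gives $G\le4\lambda\le2(k+1)p$. If $4\lambda=2(k+1)p$, then $S\equiv(k+1)p$ by continuity, and the family is a product of the stated form. Conversely, in such a product $L(\theta,\tau_*)\equiv-2(k+1)p$, so that $G\ge2(k+1)p$. This proves (b), and (a) is the case $k=p$. $\square$

In particular, when Theorem 6.1 of [13] yields an impartial minimax prior in a bounded exponential family, its constant loss is at least $-2p(p+1)$. The eigenvalue statement resembles the bound of Bourguignon, Li and Yau [3] for projective manifolds. That bound concerns a different operator, whose volume element in the toric case is $|i|\,d\theta$.

EXAMPLE 4.1. Multinomial model. Here $\tau_*$ is the Dirichlet $(\frac32,\dots,\frac32)$ distribution, and its loss is $-2p(p+1)$. For $p=1$ we recover the value $-4$ in Example 6.1 of [13].

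EXAMPLE 4.2. Logistic regression. Let one observation be a replicate of a fixed design of rank $p$, with an independent binary response for each of its nonzero rows. The family is $1$-decomposable, and $h_j(\theta)=\operatorname{tr}H_j$ is the leverage of row $j$. From (3.4) and (4.1),

$$G\le4\int\sum_jh_j^2\,\tau_*\,d\theta\le4p.$$

We have $G=4p$ precisely when the design has $p$ rows.

EXAMPLE 4.3. A family with unbounded support. Let $U_1$ have the gamma distribution with known shape $\alpha$ and rate $b$. Given $U_1$, let $U_2\sim N(\beta U_1,U_1)$. This is a regular two-parameter exponential family, with $i(b,\beta)=\operatorname{diag}(\alpha b^{-2},\alpha b^{-1})$ and $\pi^J\propto b^{-3/2}$. For $\pi=b^{-1}$, formula (2.2) gives $L\equiv-1/(4\alpha)$. Thus $G$ is unbounded as $\alpha\to0$. Adjoining independent coordinates gives the same conclusion for every $p\ge2$.

This gain is uniform in the parameter at finite sample sizes. For $n\alpha>\frac12$, the ratio of marginal densities $p^J/p^\pi$ is proportional to $\Gamma(n\alpha-\frac12)(\sum_jU_{1j})^{1/2}/\Gamma(n\alpha)$. The difference of regrets is therefore exactly $h\{(n+m)\alpha\}-h(n\alpha)$, where

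$$h(s)=\log\frac{\Gamma(s-\frac12)}{\Gamma(s)}+\frac{\Gamma'(s)}{2\Gamma(s)},\qquad h'(s)\sim-\frac1{8s^2}.$$

The same method applies to the coefficient $D$ in (2.1), which involves no base prior. Put

$$D_*=-\frac{p(p-1)}6-\Big(1+\frac2{\sqrt6}\Big)p(p+1).$$

THEOREM 4.2. *In a bounded exponential family with $p\le11$,*

$$\inf_{\pi\in\mathcal C}\ \sup_\theta D(\theta,\pi)\ge D_*,$$

*with equality if and only if the family is multinomial.*

PROOF. We obtain $M$ from equations (4.3) and (4.4) of [13], using a prior that is constant near $\theta$, so that $A=0$. Put $b=(3|V|^2+2|T|^2-3\kappa)/24$. Three standard expansions are needed; see [10]. The relative correction in Laplace's approximation to the marginal density is $b/n$. The expected maximized loglikelihood ratio is $p/2+b/n$. The bias of $F(\hat\theta)$ is $-(S+|V|^2)/(2n)$. Each holds to order $n^{-1}$. Since $\kappa=|T|^2-S$, they give

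$$M=4b+\tfrac12(S+|V|^2)=|V|^2-\tfrac16|T|^2+S.$$

By (3.1),

$$D(\theta,\pi_a)=a^2|V|^2-\tfrac16|T|^2-(1+2a)S,$$

which agrees with (5.13) of [13] when $p=1$ and $a=-\frac12$.

Take $a=6^{-1/2}$, a value that also arises in the one-parameter examples of [2]. From (3.2), $|T|^2-|V|^2=p(p-1)+\gamma_2-\gamma_1$. Using (3.3) and $\gamma_2\le p\gamma_1$, we obtain

$$D(\theta,\pi_a)=D_*+\tfrac16\{(7+2\sqrt6)\gamma_1-\gamma_2\}\ \ge\ D_*+\tfrac16(7+2\sqrt6-p)\gamma_1.$$

The coefficient of $\gamma_1$ on the right is positive for $p\le11$. By (2.4) and Lemma 4.1, for every $\pi\in\mathcal C$ the supremum of $D(\theta,\pi)$ is at least the mean of the right-hand side under the normalized $\pi_a$. This mean exceeds $D_*$ unless the family is multinomial. In that case $D(\theta,\pi_a)\equiv D_*$. $\square$

**5. Arbitrary predictive densities.** We next show that Theorem 4.1 cannot be evaded by rough priors, by priors depending on $n$ or by non-Bayesian methods. The argument does not use (2.1). For a closed ball $B$, let $\pi^B$ be the restriction of $\pi^J$ to $B$, and let $p^B$ and $p^J$ denote the unnormalized marginal densities.

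THEOREM 5.1. *Consider a bounded exponential family and let $\varepsilon>0$. There is a compact set $K$ such that, for every ball $B$ containing $K$ in its interior, all $m_n\ge1$ and all predictive densities $q_n$,*

$$\liminf_{n\to\infty}\ c_n\sup_{\theta\in K}\{d_{Y|X}(\theta,q_n)-d_{Y|X}(\theta,\pi^B)\}\ge-2\int S\tau_*\,d\theta-\varepsilon.$$

*The same holds with $\pi^J$ in place of $\pi^B$ if, for some $n_0$,*

$$(5.1)\qquad E^0\log^+p^J(X_1,\dots,X_{n_0})<\infty.$$

PROOF. By (4.2), we can choose a proper prior $\tau=u^2\pi^J$ with $\zeta(\tau)\le2\int S\tau_*\,d\theta+\varepsilon$, where $u\ge0$ is smooth and has compact support $K$. Write $X^j=(X_1,\dots,X_j)$. The Bayes predictive density under $\tau$ minimizes the $\tau$-average of the regret. Hence the $\tau$-average of the difference of regrets is at least $-\sum_{j=n}^{n+m-1}\delta_j$, where

$$\delta_j=E^\tau\log\{p^\tau(X_{j+1}|X^j)/p^B(X_{j+1}|X^j)\}.$$

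Since $\sum_{j=n}^{n+m-1}\{2j(j+1)\}^{-1}=c_n^{-1}$, it suffices for the first assertion to show that $2j^2\delta_j\to\zeta(\tau)$.

Let $E_j$ and $\operatorname{Cov}_j$ refer to the posterior under $\pi^B$ given $X^j$. Put

$$H=E_ju^2,\qquad r(\cdot)=\frac{f(y|\cdot)}{p^B(y|X^j)},\qquad \xi=\frac{\operatorname{Cov}_j(u^2,r)}H.$$

Then $p^\tau(y|X^j)/p^B(y|X^j)=1+\xi$. With $\phi(\xi)=(1+\xi)\log(1+\xi)-\xi$, we have

$$(5.2)\qquad \delta_j=\int_BE^\theta\Big\{\int H\phi(\xi)\,p^B(y|X^j)\,d\nu(y)\Big\}\pi^J\,d\theta.$$

Let $\theta_1,\theta_2$ be independent posterior draws, and let subscripts denote evaluation at them. The covariance equals $\frac12E_j\{(u_1+u_2)(u_1-u_2)(r_1-r_2)\}$. Since $0\le\phi(\xi)\le\xi^2$, the Cauchy–Schwarz inequality gives

$$(5.3)\qquad H\phi(\xi)\le E_j\{(u_1-u_2)^2(r_1-r_2)^2\}\le CE_j|\theta_1-\theta_2|^4\le Cj^{-2}.$$

These bounds hold for all $y$ and all samples. The second uses the bounded support. The third holds because, up to a factor bounded above and below, the posterior is a density on $B$ whose negative logarithm has Hessian at least $cjI$.

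Now fix $\theta$ in the interior of $B$. By Laplace's method, almost surely under $\theta$, the posterior law of $j^{1/2}(\theta_1-\hat\theta)$ converges with all its moments to $N(0,i(\theta)^{-1})$. Hence $H\to u(\theta)^2$, $p^B(y|X^j)\to f(y|\theta)$ and

$$j\operatorname{Cov}_j(u^2,r)\to2u\,i^{st}D_su\,(y-\eta)_t.$$

If $u(\theta)>0$, then $\phi(\xi)\sim\xi^2/2$ shows that $j^2$ times the inner integral in (5.2) tends to $2|\nabla u|^2$. If $u(\theta)=0$, then $Du(\theta)=0$, and the first inequality in (5.3) gives the same limit. Bounded convergence yields $2j^2\delta_j\to\zeta(\tau)$.

Suppose next that (5.1) holds. Since $p^B(X,Y)\le p^J(X,Y)$,

$$d_{Y|X}(\theta,\pi^J)-d_{Y|X}(\theta,\pi^B)\le E^\theta\log\{p^J(X)/p^B(X)\}.$$

As $c_n\le4n^2$, it is enough to show that the right-hand side is exponentially small, uniformly on $K$. Integration over a ball of radius $1/n$ about $\theta$ gives $p^B(X)\ge cn^{-p}p(X|\theta)$.

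Divide the sample into blocks of size $n_0$ and a remainder. Choose $M_0$ so that a block has $p^J\le M_0$ with positive probability. Let $\mathcal A$ be the event that some block has this property and that $|\bar X-\eta(\theta)|\le\varepsilon'$. By independence and Hoeffding's inequality, $\mathcal A^c$ has probability at most $Ce^{-cn}$, even conditionally on the first block.

On $\mathcal A$, delete a block with $p^J\le M_0$. If $\varepsilon'$ is small and $n$ is large, the remaining loglikelihood is at least $cn$ lower on the boundary of $B$ than at $\theta$. By concavity the same is true outside $B$. Hence $p^J(X)-p^B(X)\le Ce^{-cn}p(X|\theta)$, and the contribution of $\mathcal A$ is exponentially small.

On $\mathcal A^c$ we use

$$\log\{p^J(X)/p^B(X)\}\le C\log n+\log^+p^J(X^{n_0})+\log^+U,$$

where $U$ is the ratio of the Jeffreys predictive density of the last $n-n_0$ observations to their true density. Since $E^\theta U\le1$, we have $E^\theta(\log^+U)^2\le2$. The contribution of $\mathcal A^c$ is exponentially small by (5.1), the conditional probability bound and the Cauchy–Schwarz inequality. $\square$

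**6. Families with large minimum predictive information.** The maximin problem in [13] admits priors without compact support. For the multinomial this lowers the infimum of $\zeta$ from $2p(p+1)$ to zero. One might therefore expect a much smaller universal bound when all smooth proper priors are allowed. The next result shows that the leading term does not change.

THEOREM 6.1. *There is an absolute constant $C$ with the following property. For every $p\ge2$ there is a bounded exponential family, generated by countably many atoms, in which every smooth proper prior satisfies*

$$\zeta(\tau)\ge2p^2-Cp^{7/4}.$$

*Consequently, the supremum of $\inf_\tau\zeta(\tau)$ over bounded exponential families of dimension $p$ is $2p^2\{1+o(1)\}$ as $p\to\infty$.*

The family will be close to an infinite tree of multinomial models joined along their facets. That widely separated masses make a discrete exponential family degenerate into simplices is familiar from toric geometry [5]. We prove the theorem via two lemmas. The first treats a single simplex, and the second controls the regions in which at most $p$ atoms have appreciable probability.

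For $E\subset\mathbb R^p$ write

$$\|u\|_E^2=\int_E(4|\nabla u|^2+u^2)\pi^J\,d\theta,$$

omitting $E$ when it is $\mathbb R^p$. In this section $C_p$ denotes constants depending only on $p$. The symbol $o(1)$ in the proofs denotes a quantity depending only on $p$ and $\delta$ that vanishes as $\delta\to0$.

The square roots $z_0,\dots,z_p$ of the cell probabilities identify the multinomial model with the positive orthant of the unit sphere. Under this map $4|\nabla u|^2$ is the squared spherical gradient, and $\pi^Jd\theta$ is $2^p$ times spherical volume. Let $O_\delta=\{z:z_j\ge\delta\text{ for all }j\}$, let $\partial_j$ be its face $z_j=\delta$, and let $d\alpha$ be $2^p$ times spherical area on the faces.

The domains $O_\delta$ are uniformly Lipschitz for small $\delta\ge0$. The trace and Sobolev inequalities therefore give, for $0<\delta'\le\delta$,

$$(6.1)\qquad \int_{\partial O_\delta}u^2d\alpha\le C_p\|u\|^2_{O_\delta},\qquad \int_{O_{\delta'}\setminus O_\delta}u^2\pi^Jd\theta\le o(1)\|u\|^2_{O_{\delta'}}.$$

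LEMMA 6.1. *There are numbers $b_p>0$ and $\zeta_p=2p^2-O(p^{7/4})$ such that, in the multinomial model, every $u\in C^1$ satisfies*

$$\int_{O_\delta}(4|\nabla u|^2-\zeta_pu^2)\pi^Jd\theta+b_p\sum_{j=1}^p\int_{\partial_j}u^2d\alpha-b_p\int_{\partial_0}u^2d\alpha\ \ge\ -o(1)\|u\|^2_{O_\delta}.$$

PROOF. Take $a=1-p^{-1/4}$, $\beta=p^{3/4}$ and $b_p=a\beta$. Define

$$\phi(z)=e^{-a\beta z_0}\prod_{j=1}^p(1+\beta z_j)^a,\qquad y_j=(1+\beta z_j)^{-1}.$$

Let $\mathcal R=\sum_{j=0}^pz_j\,\partial/\partial z_j$ and $t=\mathcal R\log\phi=a\sum_j(1-y_j)-a\beta z_0$. On the sphere,

$$0\le p-t\le(1-a)p+\beta+\sum_jy_j,\qquad \mathcal Rt\ge-\beta.$$

The spherical Laplacian $\Delta_0$ is the Euclidean Laplacian minus $\mathcal R^2+(p-1)\mathcal R$. Hence

$$-\Delta_0\phi/\phi\ \ge\ t^2+(p-1)t-\beta-\beta^2+a(1-a)\beta^2\sum_jy_j^2.$$

Convexity gives $t^2+(p-1)t\ge2p^2-p-3p(p-t)$. Minimizing the resulting quadratic in each $y_j$, we find that $-\Delta_0\phi/\phi$ is at least

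$$\zeta_p=2p^2-p-3p\{(1-a)p+\beta\}-\beta-\beta^2-\frac{9p^3}{4a(1-a)\beta^2}=2p^2-O(p^{7/4}).$$

Now integrate the inequality $|\nabla u|^2\ge\langle\nabla(u^2/\phi),\nabla\phi\rangle$ by parts over $O_\delta$. The outward spherical derivative of $\log\phi$ is $b_p+o(1)$ on $\partial_0$ and $-b_p+o(1)$ on the other faces. The result follows from the first part of (6.1). $\square$

Suppose now that $\nu=\sum_j\nu_j\delta_{x_j}$, and let $w_j(\theta)$ be the probability of the atom $x_j$. The Cauchy–Binet formula gives

$$(6.2)\qquad |i|=\sum_\sigma v_\sigma^2\prod_{j\in\sigma}w_j,$$

where $\sigma$ runs over sets of $p+1$ indices and $v_\sigma$ is the determinant with columns $(1,x_j)$, $j\in\sigma$. Call the atoms *generic* if any $p+1$ of them are affinely independent and no hyperplane through $p$ of them contains the centroid of any $p+1$ of them. This holds whenever their coordinates are algebraically independent.

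LEMMA 6.2. *Let $x_1,\dots,x_N$ be generic, with $N>p$, and let $\varepsilon>0$. There are $\omega>0$ and $R_0$ such that, for all positive masses on these atoms, all $R\ge R_0$ and all $u\in C^1$,*

$$\int_{\mathcal T\cap\{|\theta|\le R\}}u^2\pi^Jd\theta\le\varepsilon\|u\|^2_{\{|\theta|\le2R\}},$$

*where $\mathcal T$ is the set on which at most $p$ of the $w_j$ are at least $\omega$.*

PROOF. Constants in this proof depend on the atoms but not on their masses. Let $\ell$ be an affine function with unit gradient that vanishes at $p$ of the atoms. Let a prime denote differentiation in $\theta$ along this gradient, and put $s=E^\theta\ell(X_1)^2>0$. Then $u'^2\le s|\nabla u|^2$ and $|s'|\le Cs$.

Draw $\sigma$ with probability proportional to its term in (6.2), and put $\Lambda=\sum_{j\in\sigma}\ell(x_j)$. Then

$$F'=E\Lambda-(p+1)E^\theta\ell,\qquad F''=\operatorname{Var}\Lambda-(p+1)\operatorname{Var}^\theta\ell.$$

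By genericity, $|\Lambda|$ is bounded away from zero. It follows that $F''/4+F'^2/16\ge c-Cs$ with $c>0$. For compactly supported $v$, expand $\int(v'+F'v/4)^2e^{F/2}d\theta\ge0$ and integrate by parts to get

$$\int v'^2\pi^Jd\theta\ge\int(c-Cs)v^2\pi^Jd\theta.$$

With $g$ as in Lemma 4.1 and $0<s_0<1$, apply this to

$$v=u\,g(|\theta|/R)\,g(3-2\log s/\log s_0).$$

The last factor equals $1$ for $s\le s_0$ and vanishes for $s\ge s_0^{1/2}$. For small $s_0$ we obtain

$$\int_{\{s\le s_0,\ |\theta|\le R\}}u^2\pi^Jd\theta\le C\{s_0^{1/2}+R^{-2}+(\log s_0)^{-2}\}\|u\|^2_{\{|\theta|\le2R\}}.$$

At every point of $\mathcal T$ we have $s\le C\omega$ for one of the finitely many choices of $\ell$. Summing over these choices proves the lemma. $\square$

PROOF OF THEOREM 6.1. *The atoms.* Begin with a simplex having vertices $x_1,\dots,x_{p+1}$, and put $\sigma_{p+1}=\{1,\dots,p+1\}$. For $N>p+1$, select an oldest facet of the convex hull of $x_1,\dots,x_{N-1}$, and let $\Phi_N$ index its vertices. Place $x_N$ within $2^{-N}$ of this facet, strictly outside its supporting half-space and strictly inside those of all other facets. Keep all coordinates algebraically independent, and put $\sigma_N=\Phi_N\cup\{N\}$.

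The atoms are bounded and generic. Each step replaces the facet $\Phi_N$ of the hull by the other $p$ facets of $\sigma_N$, and every facet is eventually selected. The simplices thus form a tree. The facet $\Phi_N$ joins $\sigma_N$ to its parent, and every other facet of a simplex joins it to a child.

*The masses.* Fix a small $\delta$. Apply Lemma 6.2 to the first $N$ atoms with $\varepsilon=\delta2^{-N}$, obtaining $\omega_N\le\delta^2$ and $R_{0,N}$. The square roots of the conditional probabilities given $\sigma_N$ map $\mathbb R^p$ diffeomorphically onto the open orthant. Let $K_N\subset K_N^+$ be the preimages of $O_\delta$ and $O_{\sqrt{\omega_N}}$. These compact sets depend only on the first $N$ masses.

We choose summable masses and radii $R_N\ge R_{0,N}$, increasing to infinity, with the following properties.

(i) If $|\theta|>R_{N-1}$ and, conditionally on the first $N$ atoms, $p+1$ of them have probability at least $\omega_N$, then $\theta\in K_N^+$. For $N=p+1$ there is no restriction on $|\theta|$.

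(ii) The sets $K_N^+$ are disjoint. On $K_N^+$ we have $\sum_{j\notin\sigma_N}w_j^{1/2}\le\delta$, and $i$ lies within factors $1\pm\delta$ of the information of the multinomial family on $\sigma_N$.

(iii) On $\{|\theta|\le2R_N\}$, the matrix $i$ lies within a factor $2$ of the information of the family on the first $N$ atoms.

Take $\nu_1=\dots=\nu_{p+1}=1$, and suppose that the first $N-1$ masses have been chosen. The set on which some $p+1$ of these atoms have all their probability ratios in $[\omega_N,\omega_N^{-1}]$ is compact. Choose $R_{N-1}$ so that the corresponding ball contains this set and $K_{N-1}^+$. The $p+1$ atoms in (i) must then include $x_N$.

Let $\nu_N\to0$, and consider parameter values satisfying the hypothesis of (i), passing to a subsequence along which the other $p$ atoms are fixed. These values tend to infinity. Any limit $e$ of $\theta/|\theta|$ is such that $e\cdot x$ attains its maximum over the old hull at those $p$ atoms, and $e\cdot x_N$ is at least this maximum. By the placement of $x_N$, the $p$ atoms are those of $\Phi_N$. Hence (i) holds once $\nu_N$ is small.

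Also, as $\nu_N\to0$, the set $K_N^+$ is translated to infinity along the outer normal of $\Phi_N$. It leaves the ball of radius $R_{N-1}$, and the probabilities of earlier atoms outside $\sigma_N$ tend to zero uniformly on it. This gives (ii) for the first $N$ atoms, with strict inequalities. Finally, (ii) and (iii) concern compact sets, so they persist if each later mass is small enough.

From now on let $\tau=u^2\pi^J$ be a smooth proper prior for this family. We may assume that $\zeta_p>0$ and that $\|u\|^2=\zeta(\tau)+1$ is finite.

*Matching of faces.* Fix $N>p+1$, and let $\ell$ be an affine function with unit gradient $e$ that vanishes on the facet $\Phi_N$. The conditional probabilities given $\Phi_N$ are constant along lines parallel to $e$, and they label these lines.

The set $K_N$ and the corresponding set for its parent each have a face on which the vertex outside $\Phi_N$ has conditional probability $\delta^2$. The same lines meet both faces, once each, and this correspondence preserves $d\alpha$. Let $U_N$ be the union of the segments joining the faces, and let $u_N^+$ and $u_N^-$ be the values of $u$ at their ends.

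Let $t$ be Euclidean length along a segment. For $j\notin\Phi_N$, the odds $o_j=w_j/\sum_{l\in\Phi_N}w_l$ are proportional to $e^{t\ell(x_j)}$, and so are largest at an end. By (ii), $\sum_j\max o_j^{1/2}\le6\delta$. With $s=E^\theta\ell(X_1)^2$, it follows that

$$(6.3)\qquad \int s^{1/2}dt\le\sum_{j\notin\Phi_N}\int|\ell(x_j)|\,o_j^{1/2}dt\le12\delta.$$

On $U_N$, the atoms outside $\Phi_N$ have total probability at most $36\delta^2$, while each atom of $\Phi_N$ has probability at least $\delta^2/2$. At most $p+72$ atoms can then have probability at least $\delta^2/2$. Hence no point belongs to more than $C_p$ of the sets $U_N$.

Keeping only the terms $\sigma=\Phi_N\cup\{j\}$ in (6.2) gives $|i|\ge v^2s\prod_{l\in\Phi_N}w_l$, where $v$ is $(p-1)!$ times the Euclidean area of the facet. By (6.2) in dimension $p-1$, the quantity $v\prod_{l\in\Phi_N}w_l^{1/2}$ is comparable on $U_N$ to the Jeffreys density of the multinomial family on $\Phi_N$. Therefore

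$$\pi^Jd\theta\ge C_p^{-1}s^{1/2}\,dt\,d\alpha\qquad\text{on }U_N.$$

Since $|du/dt|\le s^{1/2}|\nabla u|$, the Cauchy–Schwarz inequality and (6.3) give $\int(u_N^+-u_N^-)^2d\alpha\le C_p\delta\|u\|^2_{U_N}$. By (6.1) and (ii), we also have $\sum_N\int(u_N^++u_N^-)^2d\alpha\le C_p\|u\|^2$. Together with the bounded overlap of the $U_N$, these yield

$$(6.4)\qquad \sum_N\int|(u_N^+)^2-(u_N^-)^2|\,d\alpha\le C_p\delta^{1/2}\|u\|^2.$$

*Summation.* Apply Lemma 6.1 on each $K_N$, taking $\partial_0$ to be the face that leads to the parent. At the root, choose any face as $\partial_0$ and change its coefficient to $+b_p$, which preserves the inequality. On summing over $N$, each matched pair of faces occurs with opposite signs. By (ii) and (6.4),

$$\zeta(\tau)\ge\zeta_p\sum_N\int_{K_N}\tau\,d\theta-o(1)\|u\|^2.$$

By (6.1) and (ii), the sets $K_N^+\setminus K_N$ have total prior probability at most $o(1)\|u\|^2$. By (i), a point outside $\bigcup_MK_M^+$ with $R_{N-1}<|\theta|\le R_N$ lies in the set $\mathcal T$ for the first $N$ atoms. By Lemma 6.2 and (iii), such points have prior probability at most $C_p\delta2^{-N}\|u\|^2$. The same argument covers $|\theta|\le R_{p+1}$. Consequently

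$$\zeta(\tau)\ge\zeta_p-o(1)\{\zeta(\tau)+1\}.$$

If $\delta$ is small enough, depending only on $p$, then $\zeta(\tau)\ge\zeta_p-1$. This proves the first assertion. The second follows because $\inf_\tau\zeta(\tau)\le4\lambda\le2p(p+1)$ in every bounded family. $\square$

**7. Discussion.** The constant $2p(p+1)$ separates two classes of models. No bounded exponential family has a larger predictive gain, no mixture family has a smaller one, and the multinomial belongs to both classes. A single prior, the reciprocal of Jeffreys' density in the mean parameter, proves both inequalities.

Three questions remain open. First, we do not know whether Theorem 4.2 holds for $p\ge12$. Second, the natural parameter space in Example 4.3 has a boundary, and it is possible that Theorem 4.1(a) needs only a Laplace transform that is finite everywhere. Third, in the family of Theorem 6.1 every atom belongs to infinitely many simplices, so Jeffreys' posterior is improper for some samples and (5.1) fails. We have therefore not determined whether a gain of order $p^2$ is possible in a bounded family that satisfies both (5.1) and the uniformity condition (6.3) of [13]. Theorem 5.1 shows that such a gain could not exceed $2p(p+1)$.
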